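# Exact Constants in the Second Order Improvement of the Sample Mean under Tail Constraints

Claude

*Autonomous unpublished manuscript*

## Summary

Levit (1990) found the rates at which the quadratic risk of the sample mean can be reduced when the tails are known up to a bounded factor. For a fixed band around a rapidly varying tail, such as one of Weibull type, we find the exact constant. This is done on the line, and for directional bands around a spherically symmetric law in $R^d$. For directional bands we also find the constant under the further requirement that the estimator be no worse than the sample mean at every finite-variance distribution with mean in the unit ball. It vanishes for $d\le2$, and for $d\ge3$ it equals the unrestricted constant in dimension $d-2$. For regularly varying tails of index $\alpha>2$ the same critical dimension is established at the level of rates.

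## 1. Introduction

Suppose the tail of a distribution lies between $e^{-a}$ and $e^a$ times a given tail, and let $\nu_n$ be the level at which the given tail equals $1/n$. In Examples 1 and 2 of Levit (1990), which treat Weibull type and power tails, the risk of the sample mean can be reduced by an amount of order $(\nu_n/n)^2$ and by no more. Two questions arise. First, the constants in his two bounds differ, and he leaves their optimization aside. Second, both examples, unlike his Example 3, assume a known upper bound on the tail constant and tune the estimator to it. How much of the improvement survives if the estimator must do no harm when this bound is wrong?

For rapidly varying tails we answer both questions exactly (Theorem 5.1). In units of $(\nu_n/n)^2$, the best uniform improvement over a band on the two-sided tail function on the line tends to
$$\pi^2/\operatorname{arccosh}^2(e^{2a}).$$
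In $R^d$ we impose the band in every direction, around a spherically symmetric law. The limit is then $4j_{d/2-1}^2/a^2$, where $j_p$ is the first positive zero of the Bessel function $J_p$. Call an estimator *safe* if its risk is at most that of the sample mean at every finite-variance distribution with mean in the unit ball. For safe estimators the limit is
$$0\quad(d\le2),\qquad 4j_{d/2-2}^2/a^2\quad(d\ge3).$$
Thus safety costs exactly two dimensions.

Section 6 adds two results on rates. For Weibull type tails in the plane, safety costs a factor of order $\log\log n$. For power tails of index $\alpha>2$ and $d\ge3$, one explicit safe estimator attains Levit's rate without knowing the index or the band. For $d\le2$ no safe estimator does so, even if both are known. We do not determine the constants in these two results.

Dirichlet eigenvalues are familiar in parametric second order minimax theory; see Levit (1980), Berkhin and Levit (1980), Bickel (1981), and, for Poisson means, Johnstone and MacGibbon (1992). The link with positive solutions of Schrödinger equations is due to Levit (1985). Exact second order terms are also known under smoothness constraints (Golubev and Levit, 1996) and for randomized experiments (Sudijono, Dobriban and Tchetgen Tchetgen, 2026). For improvement of the mean under tail bands we know of nothing sharper than Levit's rates. The critical dimension reflects the recurrence criterion of Brown (1971), and Lemma 4.2 adapts the Poisson estimator of Peng (1975); see also Hwang (1982).

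The new difficulty is that a tail band contains an infinite dimensional collection of approximate exponential families, whose parameter sets have different shapes. One estimator has to serve all of them. To be safe, it must also satisfy an exact risk inequality far outside the band.

## 2. Notation and Definitions

Let $X_1,\dots,X_n$ be independent with distribution $F$ on $R^d$ and mean $\theta=\theta(F)$. Put
$$\mathcal P=\{F:\ E_F|X|^2<\infty,\ |\theta(F)|\le1\}.$$
The *gain* of an estimator $T$ over the sample mean $\bar X$ is
$$G_n(T,F)=n^2\big(E_F|\bar X-\theta|^2-E_F|T-\theta|^2\big).$$

Write $\overline F(r)=F(|x|>r)$, and let $\sigma$ be the uniform distribution on the unit sphere. Fix a spherically symmetric $F_0$ such that $\overline F_0$ is continuous and positive, with $\overline F_0(0)=1$. Let $\nu_n$ solve $\overline F_0(\nu_n)=1/n$. We use one of two assumptions.

**Assumption R** (rapid variation). For each $t>1$, $\overline F_0(tr)/\overline F_0(r)\to0$ as $r\to\infty$.

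**Assumption P** (power tails). For some $\alpha>2$ and each $t>1$, $\overline F_0(tr)/\overline F_0(r)\to t^{-\alpha}$.

Under either one, summation over dyadic shells gives, for large $\nu$,
$$\int_{|x|>\nu}|x|^2dF_0\le C\nu^2\overline F_0(\nu).\tag{2.1}$$

**Definition 1.** Fix $r_0\ge0$. For $a>0$ the *directional band* $\mathcal B_a$ consists of all $F\in\mathcal P$ such that
$$e^{-a}\sigma(A)\overline F_0(r)\le F(|x|>r,\ x/|x|\in A)\le e^{a}\sigma(A)\overline F_0(r)$$
for all $r\ge r_0$ and all Borel subsets $A$ of the sphere. For $d=1$, the larger class $\mathcal L_a$ is defined by requiring this only for $A=\{-1,1\}$.

The tail condition defining $\mathcal L_a$ is that of Levit's examples, with his $\gamma_1,\gamma_2,\gamma_3$ held fixed and $\gamma_2/\gamma_1=e^{2a}$.

**Definition 2.** An estimator $T$ is *safe* if $G_n(T,F)\ge0$ for all $F\in\mathcal P$. A sequence $T_n$ is *asymptotically safe* if
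$$\liminf_n\nu_n^{-2}\inf_{F\in\mathcal B_b}G_n(T_n,F)\ge0\quad\text{for every }b>0.$$

Our safe constructions have the first property. The corresponding lower bounds in Section 3 need only the second, weaker one.

**Definition 3.** The *best gain* and the *best safe gain* on a class $\mathcal F$ are
$$\Gamma_n(\mathcal F)=\sup_T\inf_{F\in\mathcal F}G_n(T,F),\qquad \Gamma_n^*(\mathcal F)=\sup_{T\text{ safe}}\ \inf_{F\in\mathcal F}G_n(T,F).$$

Two classical constants will appear. With $B$ the open unit ball, let
$$\lambda_d=\inf_{\varphi\in C_c^\infty(B)}\frac{\int|\nabla\varphi|^2}{\int\varphi^2},\qquad \lambda_d^*=\inf_{\varphi\in C_c^\infty(R^d)}\frac{\int|\nabla\varphi|^2}{\int_B\varphi^2}.$$
Then
$$\lambda_d=j_{d/2-1}^2,\qquad \lambda_1^*=\lambda_2^*=0,\qquad\lambda_d^*=j_{d/2-2}^2=\lambda_{d-2}\quad(d\ge3).\tag{2.2}$$

We recall the computation of $\lambda_d^*$. For $d\ge3$, the Sobolev and Rellich theorems and symmetrization give a positive radial minimizer in the homogeneous space $\dot H^1(R^d)$. It is proportional to $r^{1-d/2}J_{d/2-1}(\sqrt{\lambda_d^*}\,r)$ inside $B$ and to $r^{2-d}$ outside. Matching derivatives gives $J_{d/2-2}(\sqrt{\lambda_d^*})=0$. Positivity and the interlacing of Bessel zeros select the first zero. For $d\le2$ one uses
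$$\varphi_R(c)=\min\Big\{1,\ \frac{\log_+(R/|c|)}{\log(R/a)}\Big\}.\tag{2.3}$$
This function equals one on $|c|\le a$, and $\int|\nabla\varphi_R|^2=O(1/\log R)$ as $R\to\infty$.

## 3. Tail Band Models: Lower Bounds

A lower bound for the risk is an upper bound for the gain. We begin with a vector variant of Levit's Theorem 3.1, proved by the integration by parts that underlies the van Trees inequality (Gill and Levit, 1995).

Let $F_1$ have finite variance, let $\nu>0$, and let $\chi$ be a positive smooth function on $R^d$. For $c\in R^d$ define probability distributions
$$dF_c=\frac{w_c\,dF_1}{Z(c)},\qquad w_c(x)=\begin{cases}e^{c\cdot x/\nu},&|x|\le\nu,\\ \chi(c)^2,&|x|>\nu.\end{cases}\tag{3.1}$$
Put $\xi(\nu)=\int_{|x|>\nu}|x|^2dF_1$.

**Lemma 3.1.** For every estimator $T$ and every compactly supported Lipschitz function $\varphi$,
$$\int G_n(T,F_c)\varphi^2dc\le4\nu^2\int|\nabla\varphi|^2dc+n\xi(\nu)\int\frac{(\chi+2|\nabla\chi|)^2}{Z}\varphi^2dc.\tag{3.2}$$

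**Proof.** Write $T=\bar X-g/n$. For $c$ in a compact set, the densities $w_c/Z(c)$ are bounded above and away from zero, and their gradients in $c$ are bounded. So either the left side is $-\infty$, or $g$ is square integrable for all $c$ and we may differentiate under the expectation.

In the latter case let $S_c$ be the score of (3.1), and put $e_c(x)=x-\theta(F_c)-\nu S_c(x)$. This is the centered version of $(x-2\nu\nabla\chi/\chi)\mathbf 1(|x|>\nu)$. Hence
$$E_c|e_c|^2\le\xi(\nu)(\chi+2|\nabla\chi|)^2/Z.$$
Moreover,
$$G_n(T,F_c)=2\nu\operatorname{div}_cE_cg+2E_c\sum_ie_c(X_i)\cdot g-E_c|g|^2.$$
Let $Y=\varphi\sum_ie_c(X_i)-2\nu\nabla\varphi$. After integration by parts, the left side of (3.2) becomes
$$\int E_c\big(2Y\cdot\varphi g-|\varphi g|^2\big)dc\le\int E_c|Y|^2dc=\int\big(n\varphi^2E_c|e_c|^2+4\nu^2|\nabla\varphi|^2\big)dc.\qquad\square$$

**Theorem 3.1.** Let $T_n$ be any estimators, and put $q(\mathcal F)=\limsup_n\nu_n^{-2}\inf_{F\in\mathcal F}G_n(T_n,F)$.

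a) Under Assumption R, $q(\mathcal B_a)\le4\lambda_d/a^2$. For $d=1$, also $q(\mathcal L_a)\le\pi^2/\operatorname{arccosh}^2(e^{2a})$.

b) Under Assumption R, if $T_n$ is asymptotically safe, then $q(\mathcal B_a)\le4\lambda_d^*/a^2$.

c) Under Assumption P, $q(\mathcal B_a)$ is bounded by a constant independent of the sequence $T_n$. If $d\le2$ and $T_n$ is asymptotically safe, then $q(\mathcal B_a)\le0$.

**Proof.** Fix $t>1$ and $0<a'<a$. In (3.1) take $F_1=F_0$, $\nu=t\nu_n$, and a function $\chi$ equal to one on $|c|\le a$. By dominated convergence, $Z(c)\to1$ and $\theta(F_c)\to0$, uniformly on bounded sets. Hence, for large $n$, $F_c\in\mathcal B_a$ whenever $|c|\le a'$. Likewise, for any fixed $\varphi$, all $F_c$ with $c\in\operatorname{supp}\varphi$ eventually lie in a single $\mathcal B_b$.

Under Assumption R take $\chi\equiv1$. By (2.1), $n\xi(\nu)=o(\nu_n^2)$, so (3.2) gives
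$$q(\mathcal B_a)\int_{|c|\le a'}\varphi^2\le4t^2\int|\nabla\varphi|^2.$$
This holds for every $\varphi$ supported in $|c|\le a'$. If $T_n$ is asymptotically safe, it holds for every compactly supported $\varphi$. Optimizing over $\varphi$ and letting $t\downarrow1$ and $a'\uparrow a$ proves the bounds for $\mathcal B_a$ in a) and b).

For $\mathcal L_a$ take instead $F_1=e^{-a'}F_0+(1-e^{-a'})\delta_0$. By symmetry,
$$e^{-a'}\le Z(c)\overline F_c(r)/\overline F_0(r)\le e^{-a'}\cosh c.$$
So, for large $n$, $F_c\in\mathcal L_a$ whenever $|c|\le\operatorname{arccosh}(e^{2a'})$. The same argument, with $\lambda_1=\pi^2/4$, completes a).

Under Assumption P, (2.1) gives $\limsup n\xi(\nu)/\nu_n^2\le Ct^{2-\alpha}$. Fixing $t$, $\chi\equiv1$ and a function $\varphi$ supported in $|c|\le a'$ proves the first claim of c).

For the second claim take $\chi=\eta+(1-\eta)\chi_0$, where $0<\eta<1$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $|c|\le a$ and to zero on $|c|\ge2a$. With $\varphi_R$ from (2.3),
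$$q(\mathcal B_a)\operatorname{vol}\{|c|\le a'\}\le4t^2\int|\nabla\varphi_R|^2+Ct^{2-\alpha}\Big(1+\eta^2\int\varphi_R^2\Big),$$
where $C$ does not depend on $\eta$, $R$ or $t$. Let $\eta\to0$, then $R\to\infty$, then $t\to\infty$. $\square$

## 4. Tail Band Models: Improving Estimators

We consider estimators $\bar X-g/n$, where $g$ is defined for samples of any size and $|g|\le C(1+\max_i|X_i|)$. Let $g^{(i)}$ be its value when $X_i$ is deleted and all tuning constants are kept. Put
$$Q(g)=2\sum_i(X_i-\theta)\cdot(g-g^{(i)})-|g|^2.$$
The expression $Q(g)$ is concave in $g$.

**Lemma 4.1.** For $F\in\mathcal P$, $G_n(\bar X-g/n,F)=E_FQ(g)$. In particular, the estimator is safe if $Q(g)\ge0$ for all samples and all $|\theta|\le1$.

**Proof.** Expand the square and use $E(X_i-\theta)\cdot g^{(i)}=0$. $\square$

We next build a correction from the numbers of observations in two or three distant cells. Let $J\in\{2,3\}$ with $J\le d$, let $e_1,\dots,e_J$ be an orthonormal frame, and let $0<\varepsilon\le1/200$. The sets
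$$U_j=\{u:\ |u|=1,\ u\cdot e_j>1-\varepsilon,\ \ \varepsilon<u\cdot e_l<2\varepsilon\text{ for }l\le J,\ l\ne j\}$$
are nonempty, disjoint and open in the sphere. Choose
$$r\ge1/\varepsilon,\qquad\rho_1,\dots,\rho_J\ge1,\qquad1\le p\le5/2,$$
together with an integer $m\ge0$ and a number $s_0\ge1$ such that $s_0(m+1)\ge1/\varepsilon$. Define
$$N_j=\#\{i:\ \rho_jr<|X_i|\le(1+\varepsilon)\rho_jr,\ X_i/|X_i|\in U_j\},\qquad y_j=\frac1{\rho_j}\sum_{m<l\le N_j}\frac1l,$$
$$y=\sum_jy_je_j,\qquad s=s_0+\sum_jy_j,\qquad I=\mathbf 1(\min_jN_j>m),\qquad h=Is^{-p}y.$$

**Lemma 4.2.** For all samples and all $|\theta|\le1$, we have $|h|\le Is^{1-p}$ and
$$\sum_i(X_i-\theta)\cdot(h-h^{(i)})\ge rIs^{-p}\Big(J-p-50\varepsilon+\frac{s_0}s\Big).\tag{4.1}$$

**Proof.** The first claim follows from $|y|\le s$. If $I=0$, then $h$ and all $h^{(i)}$ vanish. Suppose $I=1$. Only observations counted in some $N_j$ contribute to (4.1). For such an observation put $z=(X_i-\theta)/(\rho_jr)$. Since $|\theta|/r\le\varepsilon$,
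$$|z\cdot e_j-1|\le2\varepsilon,\qquad0\le z\cdot e_l\le4\varepsilon\quad(l\ne j).$$

Deleting this observation lowers $y_j$ by $\delta=1/(\rho_jN_j)\le\varepsilon s$. Thus $h^{(i)}$ is either $0$ or $(s-\delta)^{-p}(y-\delta e_j)$. As $z\cdot(y-\delta e_j)\ge0$, in both cases
$$\begin{aligned}z\cdot(h-h^{(i)})&\ge s^{-p}z\cdot y-(s-\delta)^{-p}z\cdot(y-\delta e_j)\\&\ge\delta(s-\delta)^{-p}\big(z\cdot e_j-p\,z\cdot y/s\big)\\&\ge\delta s^{-p}\big(1-2\varepsilon-p(1+4\varepsilon)\,z\cdot y/s\big).\end{aligned}$$
Here we used $1-(1-\delta/s)^p\le p\delta/s$ and $(1-\varepsilon)^{-p}\le1+4\varepsilon$.

Now $z\cdot y\le(1+2\varepsilon)y_j+4\varepsilon\sum_{l\ne j}y_l$. The sum of these bounds over $j$ is at most $(1+10\varepsilon)(s-s_0)$. Since $N_j\delta\rho_jr=r$, the left side of (4.1) is at least
$$rs^{-p}\big(J(1-2\varepsilon)-p(1+15\varepsilon)(1-s_0/s)\big),$$
which implies (4.1). $\square$

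The last lemma supplies a correction for a single exponential family with a given parameter set. It rests on the identity, familiar from Stein (1981),
$$2\operatorname{div}v-|v|^2=-4\Delta u/u\qquad\text{for }v=-2\nabla\log u.\tag{4.2}$$

**Lemma 4.3.** Let $\Omega\subset R^d$ be compact, with diameter less than $2b$.

a) There is a field $v\in C_c^\infty(R^d;R^d)$ with $2\operatorname{div}v-|v|^2\ge4\lambda_d/b^2$ on $\Omega$.

b) If $d\ge3$, then for every $\eta>0$ there is a field $v\in C_c^\infty(R^d;R^d)$ such that, for all $c\in R^d$,
$$2\operatorname{div}v(c)-|v(c)|^2\ge\frac{4\lambda_d^*}{b^2}\mathbf 1_\Omega(c)-\eta(1+|c|)^{-5/2}.$$

**Proof.** Choose a convex open $U\supset\Omega$ of diameter $2b'<2b$. By the isodiametric inequality, its volume is at most that of a ball of radius $b'$. By the Faber–Krahn inequality, its first Dirichlet eigenvalue is therefore at least $\lambda_d/b'^2$. Apply (4.2) to the positive first eigenfunction, and multiply $v$ by a cutoff in $C_c^\infty(U)$ equal to one near $\Omega$. This proves a).

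For b), choose a smooth $V$ with $\mathbf 1_\Omega\le(b^2/\lambda_d^*)V\le\mathbf 1_U$. Let $\varphi^\sharp$ be the symmetric decreasing rearrangement of $|\varphi|$. The Hardy–Littlewood and Pólya–Szegő inequalities (Lieb and Loss, 2001) give
$$\int V\varphi^2\le\frac{\lambda_d^*}{b^2}\int_{|c|<b'}(\varphi^\sharp)^2\le\Big(\frac{b'}b\Big)^2\int|\nabla\varphi|^2.$$
So the form $\int(|\nabla\varphi|^2-V\varphi^2)$ is coercive on $\dot H^1(R^d)$. By the Lax–Milgram theorem, the equation $-\Delta w=V(1+w)$ has a solution in this space. Testing the equation against the negative part of $w$ shows that $w\ge0$. The solution is smooth. It is the Newtonian potential of the compactly supported function $V(1+w)$, so $\nabla w=O(|c|^{1-d})$.

By (4.2), $v_0=-2\nabla\log(1+w)$ satisfies $2\operatorname{div}v_0-|v_0|^2=4V$. Multiply $v_0$ by a smooth cutoff that has values in $[0,1]$, equals one on $|c|\le R$, vanishes on $|c|\ge2R$, and has gradient $O(1/R)$. For large $R$ the resulting field satisfies
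$$2\operatorname{div}v-|v|^2\ge4V-CR^{-d}\mathbf 1(R\le|c|\le2R).$$
Since $d>5/2$, a sufficiently large $R$ gives b). $\square$

## 5. Tail Band Models: Exact Constants

**Theorem 5.1.** Let Assumption R hold, and fix $a>0$ and $d$. Then, as $n\to\infty$:

a) for $d=1$,
$$\Gamma_n(\mathcal L_a)/\nu_n^2\to\pi^2/\operatorname{arccosh}^2(e^{2a});$$

b) for $d\ge1$,
$$\Gamma_n(\mathcal B_a)/\nu_n^2\to4j_{d/2-1}^2/a^2;$$

c) for $d\le2$, $\Gamma_n^*(\mathcal B_a)/\nu_n^2\to0$, while for $d\ge3$,
$$\Gamma_n^*(\mathcal B_a)/\nu_n^2\to4j_{d/2-2}^2/a^2.$$

**Proof.** Theorem 3.1 and (2.2) show that these values cannot be exceeded. The value zero is attained by $\bar X$. It remains to construct estimators that approach the other values.

*Step 1. Reduction to a differential inequality.* Fix $\varepsilon=1/200$. By Assumption R and a diagonal argument, we can choose $r=r_n$ so that
$$r/\nu_n\to1,\qquad k:=n\overline F_0(r)\to\infty.$$
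Let $\mathcal M$ be the space of finite nonnegative measures on $\mathbb A=\{1\le|x|\le1+\varepsilon\}$, with the weak topology. Write $\|\cdot\|$ for total variation. Put
$$\hat\mu=\frac1k\sum_{i:\ r<|X_i|\le(1+\varepsilon)r}\delta_{X_i/r},\qquad K=\{\mu\in\mathcal M:\ e^{-a}\sigma\le\mu\le e^a\sigma\}.$$
The set $K$ is compact. We claim that, uniformly over $\mathcal B_a$,
$$E\|\hat\mu\|^2=O(1),\qquad P(\hat\mu\in O)\to1\quad\text{for every open }O\supset K.\tag{5.1}$$
The first claim holds because $k\|\hat\mu\|$ is binomial with mean at most $e^ak$. For the second, note that the measure $\mu_F(A)=F(|x|>r,\ x/|x|\in A)/\overline F_0(r)$ belongs to $K$. For continuous $\phi$, the variable $\int\phi\,d\hat\mu-\int\phi\,d\mu_F$ has variance $O(1/k)$. Its mean tends to zero, since $\overline F(tr)=o(\overline F_0(r))$ uniformly for each $t>1$. Compactness of $K$ now gives (5.1).

Call a scalar or vector function $f$ on $\mathcal M$ *smooth* if it is bounded and continuous, and there is a bounded, jointly continuous $f'(\mu;x)$ such that
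$$f(\mu')-f(\mu)=\int f'(\mu;x)\,d(\mu'-\mu)+O(\|\mu'-\mu\|^2)$$
uniformly. Examples are the *cylinder functions* $\Phi(\int\phi_1d\mu,\dots,\int\phi_ld\mu)$, with $\Phi\in C_c^\infty$ and continuous $\phi_j$.

Define the tilt $\tau_c\mu(dx)=e^{c\cdot x}\mu(dx)$. For smooth $f:\mathcal M\to R^d$ put
$$\operatorname{Div}f(\mu)=\operatorname{div}_cf(\tau_c\mu)\big|_{c=0}=\int x\cdot f'(\mu;x)\,d\mu,\qquad Lf=2\operatorname{Div}f-|f|^2.$$
Deleting an observation that is counted in $\hat\mu$ removes an atom of mass $1/k$. There are $k\|\hat\mu\|$ such observations. Hence, uniformly over samples and $|\theta|\le1$,
$$r^{-2}Q\big(rf(\hat\mu)\big)=Lf(\hat\mu)+O\big(\|\hat\mu\|(k^{-1}+r^{-1})\big).\tag{5.2}$$
The function $Lf$ is continuous and bounded in absolute value by $C(1+\|\mu\|)$. So Lemma 4.1 and (5.1) give
$$\liminf_n\nu_n^{-2}\inf_{F\in\mathcal B_a}G_n\big(\bar X-rf(\hat\mu)/n,F\big)\ge\min_KLf.\tag{5.3}$$
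The same argument applies to $\mathcal L_a$, with $K$ replaced by the set of measures on $\{-1,1\}$ whose mass lies in $[e^{-a},e^a]$.

*Step 2. Proof of a).* Use the coordinates $P=\|\mu\|$ and $z=\int\operatorname{sign}x\,d\mu$. On measures carried by $\{-1,1\}$, differentiation along the tilt is the operator $D=z\partial_P+P\partial_z$. The relevant compact set is
$$\Lambda=\{(P,z):\ e^{-a}\le P\le e^a,\ |z|\le P\}.$$
Fix $b>a$. On the half-plane $P>e^{-b}$ define
$$t(P,z)=\begin{cases}\operatorname{artanh}(z/P),&z^2\le P^2-e^{-2b},\\ \operatorname{sign}(z)\operatorname{arccosh}(e^bP),&\text{otherwise}.\end{cases}$$
The two formulas agree on the common boundary, and $t$ is locally Lipschitz. In the first region $Dt=1$. In the second, $Dt=|z|/\sqrt{P^2-e^{-2b}}\ge1$. Also $|t|\le\operatorname{arccosh}(e^{a+b})$ on $\Lambda$.

Convolve $t$ with a nonnegative mollifier of radius $\delta$. On $\Lambda$ this operation commutes with $D$ up to $O(\delta)$, because $\nabla t$ is locally bounded and the coefficients of $D$ are linear. Dividing by $1-C\delta$ with $\delta$ small, we get a smooth $t_1$ such that, on $\Lambda$,
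$$Dt_1\ge1,\qquad|t_1|<A:=\operatorname{arccosh}(e^{2b}).$$
Let $f$ be a $C_c^\infty$ function of $(P,z)$ equal to $(\pi/A)\tan(\pi t_1/2A)$ near $\Lambda$. Then $2Df-f^2\ge\pi^2/A^2$ on $\Lambda$. Apply (5.3) and let $b\downarrow a$.

*Step 3. Combining the exponential families.* We first fix a finite list of nonempty open subsets of the sphere with the following property: for every $c$, one has $c\cdot u\ge|c|/4$ throughout some set of the list.

For $d\le2$ any such list will do. For $d\ge3$ we use the sets $U_1,U_2,U_3$ of finitely many frames, chosen so that for each $c$ the inequality holds on all three sets of one frame. Such a choice exists by compactness of the sphere. Indeed, every unit vector can be written as $(e_1+e_2+e_3)/\sqrt3$ for some frame, and its inner product with each $u\in U_j$ then exceeds $1/2$.

For $U$ in the list, call $\{x\in\mathbb A:x/|x|\in U\}$ a *sector*. Choose $\gamma>0$ smaller than all the numbers $e^{-a}\sigma(U)$, and put
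$$O=\{\mu:\ \|\mu\|<e^a+1,\ \mu(S)>\gamma\text{ for every sector }S\}.$$
This is an open set containing $K$. If $\mu$ and $\tau_c\mu$ both lie in $O$, then $\gamma e^{|c|/4}\le e^a+1$. Thus, for a constant $C_0$,
$$\mu,\ \tau_c\mu\in O\quad\Longrightarrow\quad|c|\le C_0.\tag{5.4}$$

For $\mu\in K$ let $\Omega(\mu)=\{c:\tau_c\mu\in K\}$. This set is compact and contains $0$. If $c,c'\in\Omega(\mu)$, then $e^{(c-c')\cdot u}\le e^{2a}$ for $\sigma$-almost every $u$. Hence
$$\operatorname{diam}\Omega(\mu)\le2a.$$

Fix $b>a$, and let $\Omega^+(\mu)$ be a compact neighborhood of $\Omega(\mu)$ with diameter less than $2b$. There is a neighborhood $O_\mu\subset O$ of $\mu$ such that
$$\mu'\in O_\mu,\ \tau_c\mu'\in K\quad\Longrightarrow\quad c\in\Omega^+(\mu).\tag{5.5}$$
Otherwise there would be $\mu_l'\to\mu$ and $c_l\notin\Omega^+(\mu)$ with $\tau_{c_l}\mu_l'\in K$. By (5.4) a subsequence of $c_l$ would converge. Its limit would lie in $\Omega(\mu)$, which is a contradiction.

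By compactness, choose finitely many $\mu_i\in K$ and cylinder functions $\psi_i\ge0$ such that $\psi_i$ vanishes outside $O_{\mu_i}$ and $\sum_i\psi_i>0$ on $K$. Let $v_i$ be fields given by Lemma 4.3 for the sets $\Omega^+(\mu_i)$. The part of the lemma to be used is specified below. Take $R$ so that all $v_i$ are supported in $|c|<R$. Define
$$Y(\mu)=\sum_i\int v_i(c)\psi_i(\tau_{-c}\mu)\,dc,\qquad W(\mu)=\sum_i\int_{|c|<R+C_0}\psi_i(\tau_{-c}\mu)\,dc.$$
Both functions are smooth, since $c$ ranges over a bounded set, and $\min_KW>0$. Choose a $C^\infty$ function $\omega\ge0$ on $[0,\infty)$ with $t\omega(t)\le1$, and with equality for $t\ge\min_KW$. Put
$$f=\omega(W)Y.$$

We compute $\operatorname{Div}f$. A change of variables gives
$$Y(\tau_z\mu)=\sum_i\int v_i(c+z)\psi_i(\tau_{-c}\mu)\,dc.$$
Suppose $\tau_{-c}\mu\in O$ for some $|c|<R$. By (5.4), the integrals defining $W(\tau_z\mu)$ may then be extended to all of $R^d$ when $z$ is small. Therefore $W(\tau_z\mu)=W(\mu)$ for small $z$. If there is no such $c$, then $Y(\mu)=0$. In either case $\operatorname{Div}f=\omega(W)\operatorname{Div}Y$.

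The Cauchy–Schwarz inequality gives $|Y|^2\le W\sum_i\int|v_i|^2\psi_i(\tau_{-c}\mu)dc$. Consequently, on all of $\mathcal M$,
$$Lf(\mu)\ge\omega(W(\mu))\sum_i\int_{|c|<R+C_0}\big(2\operatorname{div}v_i-|v_i|^2\big)(c)\,\psi_i(\tau_{-c}\mu)\,dc.\tag{5.6}$$
The weights on the right have total mass at most one. For $\mu\in K$ their mass equals one, and by (5.5) the $i$th weight is carried by $\Omega^+(\mu_i)$.

With the fields of Lemma 4.3 a), it follows that $Lf\ge4\lambda_d/b^2$ on $K$. Applying (5.3) and letting $b\downarrow a$ proves b).

*Step 4. Proof of c).* Let $d\ge3$. Use the fields of Lemma 4.3 b), with $\eta$ to be chosen, and put $g_1=rf(\hat\mu)$. By (5.6),
$$\min_KLf\ge4\lambda_d^*/b^2-\eta.\tag{5.7}$$
We bound the possible loss from $g_1$ for every sample, and then cancel it by means of Lemma 4.2.

Define $O'$ like $O$, with $e^a+2$ in place of $e^a+1$. Put
$$H(\mu)=\sup\{(1+|c|)^{-5/2}:\ |c|<R,\ \tau_{-c}\mu\in O'\},\qquad\sup\emptyset=0.$$
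By (5.6), $Lf\ge-\eta H$ everywhere. We claim that for large $n$, all samples and all $|\theta|\le1$,
$$Q(g_1)\ge-2\eta r^2H(\hat\mu).\tag{5.8}$$

If $H(\hat\mu)>0$, then $H(\hat\mu)\ge(1+R)^{-5/2}$ and $\|\hat\mu\|\le e^{2R}(e^a+2)$. In this case (5.8) follows from (5.2).

If $H(\hat\mu)=0$, then $g_1=0$. Once $k>e^{2R}$, every $g_1^{(i)}$ vanishes too. Otherwise $\tau_{-c}(\hat\mu-\delta_{X_i/r}/k)\in O$ for some $|c|<R$, and restoring the deleted atom would give $\tau_{-c}\hat\mu\in O'$. So $Q(g_1)=0$, and (5.8) is proved.

For each frame in the list, take $h$ from Lemma 4.2 with
$$J=3,\qquad p=5/2,\qquad\rho_j=1,\qquad s_0=200,\qquad m=\lfloor\gamma k\rfloor.$$
Since $J-p-50\varepsilon=1/4$,
$$Q(rh/4)\ge r^2I\big(s^{-5/2}/8-s^{-3}/16\big)\ge r^2Is^{-5/2}/16.$$
Let $g_0$ be the average of $rh/4$ over the frames.

Suppose $\tau_{-c}\hat\mu\in O'$. Choose a frame with $c\cdot x\ge0$ on its three sectors $S_j$. Then
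$$\gamma k<N_j=k\hat\mu(S_j)\le ke^{2|c|}(e^a+2).$$
For this frame $I=1$. Since $y_j\le\log(N_j/m)$, we also have $s\le C(1+|c|)$ for large $n$. By concavity of $Q$,
$$Q(g_0)\ge c_0r^2H(\hat\mu),\tag{5.9}$$
where $c_0>0$ depends only on $a$, $\gamma$ and the list of frames. In particular, $c_0$ does not depend on $\eta$ or $R$.

Given $0<t<1$, choose $\eta=c_0t/2$ and put $g=(1-t)g_1+tg_0$. By (5.8), (5.9) and concavity, $Q(g)\ge0$ for all samples and all $|\theta|\le1$ once $n$ is large. So $\bar X-g/n$ is safe. Also $Q(g)\ge(1-t)Q(g_1)$. Hence (5.3) and (5.7) give
$$\liminf_n\Gamma_n^*(\mathcal B_a)/\nu_n^2\ge(1-t)\big(4\lambda_d^*/b^2-c_0t/2\big).$$
Let $t\downarrow0$ and $b\downarrow a$. $\square$

For instance, if $F_0$ is standard normal in $R^3$, then $\nu_n^2\sim2\log n$. The best risk reduction on $\mathcal B_a$ is then asymptotic to $8\pi^2\log n/(an)^2$. Exactly one quarter of it is available to safe estimators.

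**Remark 5.1.** Theorem 5.1 is unchanged if the unit ball in the definition of $\mathcal P$ is replaced by a ball of any fixed radius $M$ about the origin. One only needs $r\ge M/\varepsilon$ in Lemma 4.2. Since the band itself bounds the mean, parts a) and b) hold without a separate restriction on $\theta$.

## 6. Tail Band Models: Further Applications

We now return to the two kinds of tails in Levit's first two examples.

**Example 1.** Suppose $\overline F_0(r)\sim Ar^\zeta e^{-\beta r^\alpha}$, where $A,\alpha,\beta>0$ and $\zeta$ is real. Theorem 5.1 applies, with $\nu_n\sim(\beta^{-1}\log n)^{1/\alpha}$. In the critical dimension we can also find the order of the best safe gain.

**Proposition 6.1.** For these tails, $d=2$ and fixed $a>0$,
$$\Gamma_n^*(\mathcal B_a)\asymp\frac{(\log n)^{2/\alpha}}{\log\log n}.$$

**Proof.** In (3.1) take $F_1=F_0$, $\chi\equiv1$ and $\nu=2\nu_n$. Then $Z\ge1$ by symmetry. Put $R=\nu^{\alpha/(2+2\alpha)}$, so that $R=o(\nu)$ and $R=o((\nu/R)^\alpha)$. Splitting the integral for the mean at $|x|=\nu/R$ gives, for $|c|\le R$,
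$$|\theta(F_c)|\le\frac{2R}\nu\int|x|^2dF_0+\nu e^R\,\overline F_0(\nu/R)\to0.$$
For large $n$ all these $F_c$ therefore belong to $\mathcal P$, and those with $|c|\le a/2$ belong to $\mathcal B_a$. Moreover $n\xi(\nu)\le n^{1-2^\alpha+o(1)}$. Lemma 3.1 with $\varphi=\varphi_R$ gives
$$\Gamma_n^*(\mathcal B_a)\le C\big(\nu^2/\log R+R^2n\xi(\nu)\big)=O(\nu_n^2/\log\log n).$$

For the converse put $\kappa=1/\log\log n$. Apply Lemma 4.2 with
$$J=2,\quad p=2-\kappa,\quad\varepsilon=\kappa/100,\quad\rho_j=s_0=1,\quad m=\lfloor\tfrac12e^{-a}\log n\rfloor.$$
Here $\sigma(U_1)=\sigma(U_2)\asymp\kappa$. Choose $r$ so that $n\sigma(U_1)\overline F_0(r)=\log n$. Then $r\sim\nu_n$, and the conditions of the lemma hold for large $n$.

Since $s\le1+2\log n$, we have $s^\kappa\le3$ for large $n$. Hence $g=\kappa rh/3$ satisfies
$$Q(g)\ge r^2Is^{-p}\Big(\frac{2\kappa}3\Big(\frac\kappa2+\frac1s\Big)-\frac{\kappa^2s^\kappa}9\Big)\ge\frac{2\kappa}3r^2Is^{-3}.$$
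In particular the estimator is safe.

As $\varepsilon r^\alpha\to\infty$, we have $\overline F_0((1+\varepsilon)r)=o(\overline F_0(r))$. Thus, uniformly on $\mathcal B_a$,
$$(e^{-a}-o(1))\log n\le EN_j\le e^a\log n.$$
With probability tending to one, $m<N_j\le2e^a\log n$ for both $j$. On this event $I=1$ and $s\le C$. The gain is therefore at least a positive multiple of $\kappa\nu_n^2$. $\square$

**Example 2.** Let Assumption P hold. If $\overline F_0(r)\sim Ar^{-\alpha}$, then $(\nu_n/n)^2\asymp n^{-2(\alpha-1)/\alpha}$, which is the rate in Levit's Proposition 4.2.

For $d\ge3$ define an estimator as follows. Fix a frame and take
$$J=3,\qquad p=5/2,\qquad\varepsilon=1/200,\qquad m=0,\qquad s_0=200.$$
For a triple $\mathbf k=(k_1,k_2,k_3)$ of nonnegative integers and an integer $l\ge8$, let $h_{\mathbf k,l}$ be the statistic of Lemma 4.2 with $r=2^l$ and $\rho_j=(1+\varepsilon)^{k_j}$. Put
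$$g_{\mathbf k}=\frac1{400}\sum_{l\ge8}2^lh_{\mathbf k,l},\qquad T_n^*=\bar X-\frac1n\sum_{\mathbf k}2^{-k_1-k_2-k_3-3}g_{\mathbf k}.$$
For each sample only finitely many terms are nonzero. The estimator does not depend on $F_0$, $\alpha$, $a$ or $r_0$.

**Proposition 6.2.** a) For $d\ge3$, the estimator $T_n^*$ is safe for every $n$. For every $F_0$ satisfying Assumption P and every $a>0$,
$$\inf_{F\in\mathcal B_a}G_n(T_n^*,F)\asymp\Gamma_n(\mathcal B_a)\asymp\nu_n^2\qquad(n\to\infty).$$

b) For $d\le2$, under Assumption P, $\Gamma_n^*(\mathcal B_a)=o(\nu_n^2)$.

**Proof.** Part b) and the upper bounds in a) follow from Theorem 3.1 c).

Fix $\mathbf k$. Let $I_l$ and $s_l$ be the quantities belonging to $h_{\mathbf k,l}$, and put
$$B_{\mathbf k}=\max_l2^lI_ls_l^{-5/4}\le\max_i|X_i|.$$
Since $s_l\ge1$,
$$\sum_l2^l|h_{\mathbf k,l}|\le\sum_l2^l\min\{1,(B_{\mathbf k}/2^l)^{6/5}\}\le\Big(2+\frac1{1-2^{-1/5}}\Big)B_{\mathbf k}\le10B_{\mathbf k}.$$
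Together with (4.1), this gives
$$Q(g_{\mathbf k})\ge\frac1{800}\sum_l4^lI_ls_l^{-5/2}-\frac{B_{\mathbf k}^2}{1600}\ge\frac{B_{\mathbf k}^2}{1600}.$$
The weights in $T_n^*$ sum to one. By concavity and Lemma 4.1, for all $F\in\mathcal P$,
$$G_n(T_n^*,F)\ge\frac1{1600}\sum_{\mathbf k}2^{-k_1-k_2-k_3-3}E_FB_{\mathbf k}^2\ge0.\tag{6.1}$$

Now let $F\in\mathcal B_a$, and choose $r=2^l\in[\nu_n,2\nu_n)$. Fix an integer $M$ with $(1+\varepsilon)^{-M\alpha}<e^{-2a}/2$. For large $n$, uniformly in $F$,
$$F\big(r<|x|\le(1+\varepsilon)^Mr,\ x/|x|\in U_j\big)\ge\tfrac12e^{-a}\sigma(U_j)\overline F_0(r)\ge c_1/n,$$
with a constant $c_1>0$. So for some $k_1,k_2,k_3<M$, each of the three cells of $h_{\mathbf k,l}$ has probability between $c_1/(Mn)$ and $e^a/n$.

The event $N_1=N_2=N_3=1$ then has probability bounded away from zero, uniformly in $F$ and in large $n$. On this event $s_l\le203$, and hence $B_{\mathbf k}\ge203^{-5/4}\nu_n$. Substituting in (6.1) completes the proof. $\square$

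**Remark 6.1.** On the line $\mathcal B_b\subset\mathcal L_b$. By Theorem 3.1, under either tail assumption, a sequence of estimators that gains a positive multiple of $\nu_n^2$ uniformly on $\mathcal L_a$ must, along a subsequence, lose a positive multiple of $\nu_n^2$ somewhere in a fixed wider band. In this sense the known bound on the tail constant in Levit's Examples 1 and 2 cannot be dispensed with. For directional bands in three or more dimensions, Theorem 5.1 c) and Proposition 6.2 a) show that no such loss is necessary.
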